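# The Query Cost of Faster Rates for Differentially Private Optimization under the KL Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $(\epsilon,\delta)$-differentially private empirical risk minimization under the $(\gamma,\kappa)$-Kurdyka-Łojasiewicz (KL) condition with $\kappa>2$. Menart, Ullah, Arora, Bassily and Guzmán obtained excess risk $\tilde O((\sqrt d/n\epsilon)^\kappa)$ and matched it only for $d=1$. We show that this rate is optimal in high dimension for algorithms that make polynomially many exact gradient queries, and we determine how many queries it takes to beat it. With $Q$ full-batch gradients, where $\log(1/\delta)\lesssim\log Q\lesssim d$, the optimal rate is
$$\Big(\frac{\sqrt{d\log(1/\delta)}}{n\epsilon}\Big)^{\kappa}\Big(\frac{\log(1/\delta)}{\log Q}\Big)^{\kappa/2-1}$$
up to a factor $O(\log(1/\delta)/\epsilon)$. The lower bound holds even if privacy is required only for convex losses. With per-sample gradients and privacy for all Lipschitz losses, there is a threshold instead. For large datasets, the dependence on the dimension stays at $d^{\kappa/2}$ until $n^{\Theta(\log(1/\delta)/\epsilon)}$ queries, and then falls to at most $d$. Both lower bounds use convex instances that a non-private algorithm solves exactly with at most one query.

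## 1 Introduction

A function $F$ satisfies the $(\gamma,\kappa)$-KL condition if
$$F(w)-\min F\le\gamma^\kappa\|\nabla F(w)\|^\kappa .$$
The condition covers many non-convex objectives, and it permits fast rates under differential privacy (DP). For an average of $n$ Lipschitz losses on $\mathbb R^d$, Menart et al. [MUA+23] attain excess empirical risk $\tilde O((\sqrt d/n\epsilon)^\kappa)$, assuming smoothness when $\kappa\le2$ and weak convexity when $\kappa\ge2$. They show that this is nearly optimal for $1+\Omega(1)\le\kappa\le2$. For $\kappa>2$ their lower bound is $\Omega((1/n\epsilon)^\kappa)$, which leaves a gap of $d^{\kappa/2}$. The same gap appears in the work of Asi, Levy and Duchi [ALD21] on convex losses with sharper than quadratic growth.

When $\kappa>2$, the minimum is so sharp that changing a few data points barely moves it. An algorithm that knew this about its input could release the minimizer with very little noise. However, the KL condition is a property of the dataset, and privacy must also hold on datasets where it fails. The algorithm therefore has to check that its minimizer is stable. We show that the cost of this check determines how far the rate of [MUA+23] can be improved.

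### 1.1 Contributions

Let $L_0$ be the Lipschitz constant of the loss, and write
$$\lambda=\log\frac1\delta,\qquad \Delta=\frac{\gamma L_0\sqrt{d\lambda}}{n\epsilon},\qquad \mathcal R(k)=\Delta^\kappa\Big(\frac\lambda k\Big)^{\kappa/2-1}.$$
Thus $\mathcal R(\lambda)=\Delta^\kappa$ is the known rate, and $\mathcal R(d)$ is linear in $d$. Throughout, oracle answers are exact and only the final output must be private.

We first consider algorithms that access the data through the empirical loss and its gradient, as all the algorithms of [MUA+23] do. With $Q$ such queries, the excess risk is $\Omega(\mathcal R(\log(Q/\delta)))$ as long as $\log(Q/\delta)\lesssim d$ (Theorem 1). Conversely, $e^{O(k)}$ queries suffice for excess risk $O(\frac\lambda\epsilon\mathcal R(k))$, for every $k\in[\lambda,d]$ (Theorem 2).

We then consider general algorithms, which see the dataset and query individual losses. As in [MUA+23, Theorem 2], they must be private for every Lipschitz loss. We show that the factor $d^{\kappa/2}$ persists below $n^{c\lambda/\epsilon}$ queries (Theorem 3). A known deletion technique removes it with $n^{O(\lambda/\epsilon)}$ queries (Theorem 4). Substituting parameters into these four theorems gives the following summary.

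**Corollary 1.** *Fix $\kappa>2$ and $1<a<\kappa/2$. Let $\gamma=L_0=\epsilon=1$, $\delta=n^{-2}$ and $d^2\le n\le d^{O(1)}$. As $d\to\infty$, the number of queries necessary and sufficient for excess risk $d^a/n^\kappa$ is*
$$\exp\Big(\tilde\Theta\big(d^{\frac{\kappa-2a}{\kappa-2}}\big)\Big)\ \text{ with full-batch gradients},\qquad n^{\Theta(\log n)}\ \text{ with per-sample gradients}.$$
*With $n^{O(1)}$ queries of either kind, the excess risk is $\Omega(\Delta^\kappa)$.*

Our results have three limitations. The full-batch bounds differ by the factor $\lambda/\epsilon$, which is logarithmic for constant $\epsilon$. The algorithm behind Theorem 2 uses few queries but takes exponential time. Finally, Theorem 3 needs $n\epsilon\gtrsim d\lambda$ and privacy for non-convex losses. We leave open the case of per-sample access with privacy for convex losses only.

### 1.2 Related Work

Lowy, Ullman and Wright [LUW24] revisit private optimization under the KL condition in the smooth setting. For $\kappa>2$, the lower bounds we know of are the one-dimensional ones in [ALD21, Theorem 5] and [MUA+23, Appendix C]. Oracle lower bounds for private convex optimization appear in [GLL22, MN25]. Those bounds are polynomial, and the non-smooth bound of Menart and Nikolov [MN25] assumes that each oracle answer is privatized. Full-batch oracles were studied without privacy in [ACKL21].

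The closest work in technique concerns the private evaluation of black-box statistics [KL23, LRSS25, SS25, BLMS26, AAS26]. Linder et al. [LRSS25] prove query lower bounds of the form $n^{\Omega(\lambda/\epsilon)}$ by planting an instability that few queries cannot detect. We follow that outline. Their black box is an arbitrary function of the dataset, so their bounds do not apply when the target is the minimizer of an average of Lipschitz losses.

Our constructions use Asplund's convex function [Asp69] and the fingerprinting statistic of [BUV14, DSS+15], combined with group privacy as in [SU15]. Hiding a feature in a spherical cap is standard for convex bodies; see [BGK+01]. Our upper bounds use propose-test-release [DL09], the stability analysis of [BFGT20], and reweighted Gaussian queries as in [CJJ+23].

## 2 Preliminaries

**Empirical Risk Minimization.** For a loss $f:\mathbb R^d\times\mathcal X\to\mathbb R$ and a dataset $S\in\mathcal X^n$, let $F(w)=\frac1n\sum_if(w;x_i)$. At a non-differentiable point, $\nabla$ denotes the (Clarke) subgradient of least norm. We write $\mathcal B(w,R)$ for the closed Euclidean ball. We fix $\kappa>2$. The constants $c,C$ are absolute, and $O(\cdot),\Omega(\cdot)$ may depend on $\kappa$.

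**KL\* Condition.** A Lipschitz function cannot satisfy the KL inequality everywhere unless it is bounded, so we use the local version from [MUA+23].

**Definition 1.** The pair $(f,S)$ is *admissible* if every $f(\cdot;x)$ is convex and $L_0$-Lipschitz, $F$ has a unique minimizer $w^*$, and the set $\{w:F(w)-F(w^*)\le(\gamma L_0/4)^\kappa\}$ contains $w_0=0$ and satisfies the $(\gamma,\kappa)$-KL inequality at each of its points.

Replacing $f$ by $(\gamma L_0)^{-\kappa}f(\gamma^\kappa L_0^{\kappa-1}w;x)$, we assume $\gamma=L_0=1$ in all proofs. The following growth bound is proved in Appendix A.

**Lemma 1.** *Let $\phi(t)=\frac18\min\{1,t^{1/(\kappa-1)}\}$. On an admissible instance, $\|w^*\|\le\frac12$, and $F(w)-F(w^*)\ge t\phi(t)$ where $t=\|w-w^*\|$.*

**Differential Privacy.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP for the loss $f$ if $\mathbb P[\mathcal A(f,S)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(f,S')\in E]+\delta$ for all events $E$ and all neighbors $S,S'$, that is, datasets differing in one point. We assume throughout, for a large enough $C$, that
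$$0<\epsilon\le1,\qquad e^{-d}\le\delta\le n^{-2},\qquad n\epsilon\ge C\sqrt{d\lambda}.\tag{1}$$

**Oracles.** We use two models.

- A *full-batch* algorithm sees only the answers $(F(w),\nabla F(w))$ to its queries $w$. It must be $(\epsilon,\delta)$-DP for every convex $L_0$-Lipschitz loss.
- A *per-sample* algorithm sees $S$ and may ask for $(f(w;x),\nabla f(w;x))$ at any $w\in\mathbb R^d$ and $x\in\mathcal X$. It must be $(\epsilon,\delta)$-DP for every $L_0$-Lipschitz loss.

In both models the algorithm knows all numerical parameters and has unlimited computation. Let $\mathfrak M_{\rm fb}(Q)$ and $\mathfrak M_{\rm ps}(Q)$ denote the infimum of the excess risks that a $Q$-query algorithm in the respective model can guarantee, with probability at least $3/4$, on every admissible instance.

**Privacy Tools.** Both lower bounds end with the following form of group privacy.

**Lemma 2.** *Let $(f,S,S',E)$ be random and independent of the coins of $\mathcal A$. Suppose that $\mathcal A$ is always $(\epsilon,\delta)$-DP for $f$, and that $S,S'$ always differ in at most $\lambda/(4\epsilon)$ points. If $\mathbb P[\mathcal A(f,S')\in E]\le2\delta$, then $\mathbb P[\mathcal A(f,S)\in E]<\frac12$.*

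*Proof.* Apply group privacy to each realization and average. By (1), the probability is at most $e^{\lambda/4}(2\delta+n\delta)\le3\delta^{1/4}<\frac12$. ∎

For the upper bounds, let $M=\lceil40\lambda/\epsilon\rceil$. By (1), $M\le n/2$. An *$s$-certifier* is a randomized procedure that maps $S$ to a pair $(q,u)\in\mathbb R\times\mathbb R^d$. On each input, its runs outside an event of probability at most $\delta/16$ are called *sound*, and they must satisfy two conditions.

1. Sound runs on neighbors satisfy $|q-q'|\le2$. If moreover $q,q'<M$, then $\|u-u'\|\le s$.
2. Sound runs on admissible instances satisfy $q\le2$ and $\|u-w^*\|\le s$.

**Lemma 3.** *In either model, an $s$-certifier yields an $(\epsilon,\delta)$-DP algorithm that makes at most $n^3$ further queries and, on admissible instances, has excess risk $O(sn\Delta^2)$ with probability at least $3/4$.*

The proof is propose-test-release followed by noisy gradient descent; see Appendix A.

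**Concentration.** If $\xi$ is uniform on the unit sphere of $\mathbb R^d$, then $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\|v\|^2/2d}$ for all $v$. Hence, for $\|v\|\le1$ and $t\ge0$,
$$\mathbb P[\langle v,\xi\rangle\ge t]\le e^{-dt^2/2}.\tag{2}$$
If a random vector $X\in\mathbb R^d$ satisfies $\mathbb Ee^{\langle v,X\rangle}\le e^{\|v\|^2/2}$ for all $v$, then averaging over $v\sim\mathcal N(0,\mathbb I/2)$ gives $\mathbb Ee^{\|X\|^2/4}\le2^{d/2}$. Hence
$$\mathbb P[\|X\|\ge t]\le2^{d/2}e^{-t^2/4}.\tag{3}$$

## 3 Optimal Trade-off for Full-Batch Gradients

**Construction Overview.** We start from mean estimation with a quadratic loss, written as the maximum of its tangent planes. Deleting the planes whose slopes are near the mean $m$ makes the minimum sharp, which gives the KL condition. We can also delete the planes near a second point $m'$, and the loss remains convex. Changing a few data points then moves the minimizer from $m$ to $m'$. In high dimension, an algorithm run on either dataset is unlikely to notice the deletion made for the other.

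**Theorem 1.** *If $k=\log(Q/\delta)\le d/256$, then $\mathfrak M_{\rm fb}(Q)\ge c^\kappa\,\mathcal R(k)$.*

For a nonempty compact set $Y\subseteq\mathcal B(0,\frac12)$, define
$$g_Y(z)=\max_{y\in Y}\Big\{\langle y,z\rangle-\tfrac12\|y\|^2\Big\}=\tfrac12\|z\|^2-\tfrac12\operatorname{dist}(z,Y)^2 .$$
This function is convex and $\frac12$-Lipschitz. Its subdifferential at $z$ is the convex hull of the points of $Y$ nearest to $z$.

Let $\mathcal X=\mathcal B(0,\frac14)$ and fix $\alpha\in(0,\frac14]$. Given a function $g$, *the loss built from $g$* is
$$f(w;x)=\alpha^{\kappa-2}\big(g(z)-\langle x,z\rangle\big),\qquad z=\alpha^{2-\kappa}w .$$
It is $1$-Lipschitz whenever $g$ is $\frac34$-Lipschitz. In the lower bound proofs, we describe queries and outputs by their $z$-coordinates. For $m\in\mathcal X$, let
$$Y_m=\{y\in\mathcal B(0,\tfrac12):\|y-m\|\ge\alpha\},$$
and let $f_m$ be the loss built from $g_{Y_m}$.

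**Lemma 4.** *If $S$ has mean $m$, then $(f_m,S)$ is admissible. For $0<\beta\le\frac14$, every point with excess risk at most $\frac12\alpha^{\kappa-2}\beta^2$ satisfies $\|z-m\|\le\beta$.*

*Proof.* Let $G(z)=g_{Y_m}(z)-\langle m,z\rangle$, so that $F(w)=\alpha^{\kappa-2}G(z)$ and $\nabla F(w)=\nabla G(z)$. Each $z\ne m$ has a unique nearest point $y(z)$ in $Y_m$, and $\nabla G(z)=y(z)-m$.

Let $z\in\mathcal B(0,\frac12)$ and $t=\|z-m\|>0$. Then $\operatorname{dist}(z,Y_m)=(\alpha-t)_+$, so
$$\|\nabla G(z)\|=\max\{\alpha,t\},\qquad G(z)-G(m)=\begin{cases}\alpha t,&t\le\alpha,\\ (t^2+\alpha^2)/2,&t\ge\alpha.\end{cases}$$
In both cases $t^2/2\le G(z)-G(m)\le\|\nabla G(z)\|^2$. By convexity, the left inequality shows that $m$ is the unique minimizer and proves the second claim. The right inequality gives
$$F(w)-F(w^*)\le\alpha^{\kappa-2}\|\nabla F(w)\|^2\le\|\nabla F(w)\|^\kappa .$$
In particular the excess risk at $0$ is at most $\max\{\alpha,\|m\|\}^\kappa\le4^{-\kappa}$.

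If $\|z\|>\frac12$, then $\|y(z)\|=\frac12$ and so $\|\nabla G(z)\|\ge\frac14$. The KL inequality therefore holds at such a point whenever its excess risk is at most $4^{-\kappa}$. ∎

These instances fall within the scope of [MUA+23, Theorem 2] once $1/\alpha$ exceeds a polylogarithmic factor. Take the loss bound $F_0=\alpha^{\kappa-2}$ and the weak convexity parameter $F_0^{-(\kappa-2)/\kappa}$. That theorem then gives excess risk $\tilde O(\Delta^\kappa)$ if the KL inequality holds within distance $\tilde O(F_0^{(\kappa-2)/\kappa})$ of $w_0$. Here it holds within distance $4^{-\kappa}-F_0$.

Next we show that a nearby second center is hard to find.

**Lemma 5.** *Let $(m,m')$ be a uniformly random pair with $\|m\|=\|m'\|=\frac18$ and $\|m-m'\|=s$. For every fixed $y$ and every $t\in[s,\frac1{32}]$,*
$$\mathbb P\big[\|y-m'\|\le\min\{t,\|y-m\|\}\ \big|\ m\big]\le\exp\Big(-\frac{ds^2}{256t^2}\Big).$$
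*The same holds with $m$ and $m'$ exchanged.*

*Proof.* The event requires $\|y-m\|\le t+s\le2t\le\frac1{16}$ and $\langle y-m,m'-m\rangle\ge s^2/2$. The component of $m'-m$ along $m$ has norm $4s^2$, so it contributes at most $s^2/4$ to this inner product. The other component has norm at most $s$, and its direction $\xi$ is uniform in $m^\perp$. The event thus requires $\langle y-m,\xi\rangle\ge s/4$. By (2) in dimension $d-1\ge d/2$, this has probability at most $\exp(-\frac d4(s/8t)^2)$. The last statement holds because the pair is exchangeable. ∎

*Proof of Theorem 1.* Set
$$r=\Big\lfloor\frac\lambda{4\epsilon}\Big\rfloor,\qquad s=\frac r{8n},\qquad\alpha=\frac s{16}\sqrt{\frac dk},\qquad\beta=\frac s{16}\sqrt{\frac d\lambda}.$$
By (1) and $k\le d/256$, we have $1\le r\le n$, $\ s\le\alpha\le\beta\le\frac1{32}$ and $\beta\ge\Delta/1024$. Suppose that a private $Q$-query algorithm $\mathcal A$ guarantees excess risk
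$$\tfrac12\alpha^{\kappa-2}\beta^2=\tfrac12\beta^\kappa(\lambda/k)^{\kappa/2-1}$$
with probability $3/4$. It suffices to derive a contradiction.

Draw $(m,m')$ as in Lemma 5. Let $S$ consist of $n$ copies of $m$. Form $S'$ by replacing $r$ of them with $m+\frac nr(m'-m)\in\mathcal X$, so that $S'$ has mean $m'$. Let $\tilde f$ be the convex loss built from $g_Y$, where $Y=Y_m\cap Y_{m'}$. Put $Z=\mathcal A(f_m,S)$ and $Z'=\mathcal A(f_{m'},S')$. Since $\mathcal A$ sees only the empirical loss, the first run depends only on $m$ and the coins, and the second only on $m'$ and the coins.

We compare the oracle answers for $(f_m,S)$ and $(\tilde f,S)$ at a query $z$.

- Let $z=m$. For a unit vector $v\perp m'-m$, both points $m\pm\alpha v$ are nearest to $m$ in $Y_m$ and in $Y$. The values agree, and both oracles return the subgradient $0$.
- Let $z\ne m$. If $y(z)\in Y$, it is also the unique nearest point in $Y$, and the answers agree. Otherwise $\|y(z)-m'\|<\alpha\le\|y(z)-m\|$.

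Condition on $m$ and the coins, which fixes the queries of the run on $(f_m,S)$. By Lemma 5 with $t=\alpha$, each query has different answers with probability at most $e^{-k}$. Thus, using the same coins, $\mathcal A(\tilde f,S)=Z$ except with probability $Qe^{-k}=\delta$. By symmetry, $\mathcal A(\tilde f,S')=Z'$ except with probability $\delta$.

Now let
$$E=\{z:\|z-m\|\le\min\{\beta,\|z-m'\|\}\}.$$
Lemma 5 with $t=\beta$ and the roles exchanged gives $\mathbb P[Z'\in E]\le e^{-\lambda}=\delta$. By Lemma 4, $\|Z-m\|\le\beta$ with probability at least $3/4$. If this holds and $Z\notin E$, then $\|Z-m'\|<\|Z-m\|\le\beta$, which has probability at most $\delta$ by Lemma 5. Therefore
$$\mathbb P[\mathcal A(\tilde f,S)\in E]\ge\tfrac34-2\delta\ge\tfrac12,\qquad\mathbb P[\mathcal A(\tilde f,S')\in E]\le2\delta .$$
This contradicts Lemma 2. ∎

### 3.1 Upper Bound

We now show that the dependence on $\log Q$ in Theorem 1 is the correct one.

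**Theorem 2.** *For every $k\in[\lambda,d]$ there is $Q=e^{O(k)}$ such that $\mathfrak M_{\rm fb}(Q)=O\big(\frac\lambda\epsilon\mathcal R(k)\big)$.*

For $h\ge n^{2-\kappa}$, let $P_h(v)$ be the last iterate of $16n^2$ steps $w\leftarrow w-\frac h{16n^2}\nabla F(w)$ started at $v$. This approximates gradient flow for time $h$. Let $p=\frac{\kappa-2}{\kappa-1}$ and
$$\Psi(t)=\int_0^t\frac{dy}{\phi(y)}\le8t+\frac{8t^p}p .$$
We prove the following in Appendix B.

**Lemma 6.** *(a) For a convex $1$-Lipschitz loss, changing one data point moves $P_h(v)$ by at most $5h/n$. (b) On an admissible instance, if $\Psi(\|v-w^*\|)<h/2$, then $\|P_h(v)-w^*\|\le2h/n$.*

**Algorithm Overview.** A short flow is stable, but it reaches $w^*$ only from nearby. We certify a point $u$ by checking that the flow returns to $u$ from almost all of a Gaussian cloud around $u$. Two certified points within $\sqrt k$ standard deviations of each other must share a good starting point. They are then closer still, so the argument can be repeated with a smaller cloud and a shorter flow.

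The parameters are
$$\alpha=\frac Mn\sqrt{\frac dk},\qquad\tau=\frac{e^{-k}}{4M},\qquad h_i=\frac{3\Psi(1/2)}{2^i},\qquad s_i=\frac{5h_i}n,\qquad\sigma_i=\frac{4Ms_i}{\sqrt k}.$$
By (1), $\frac1n\le\alpha\le\frac1{2600}$ and $\tau\ge e^{-2k}$. Let $K\ge1$ be a large enough constant depending on $\kappa$. Let $J$ be the largest $i\ge0$ with $h_i\ge K\alpha^{\kappa-2}$, or $0$ if there is none. Then $J=O(\log n)$ and $n^{2-\kappa}\le h_J\le2K\alpha^{\kappa-2}$. Fix an $(h_J/n)$-net $\mathcal U$ of $\mathcal B(0,\frac12)$ with $\log|\mathcal U|=O(d\log n)$. For $(u,j)\in\mathcal U\times[M]$, define
$$\pi_i(u,j)=\mathbb P_{v\sim\mathcal N(u,\sigma_i^2\mathbb I)}\big[\|P_{h_i}(v)-u\|>js_i\big].$$

**Algorithm 1: Multiscale Certification** (with sample size $T$)

1. Set $\mathcal L=\{(u,j)\in\mathcal U\times[M]:\|P_{h_0}(0)-u\|\le js_0\}$.
2. For $i=1,\dots,J$, while $\mathcal L$ is nonempty:
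   - Pick any $(u_0,j_0)\in\mathcal L$. Draw $T$ points from $\mathcal N(u_0,\sigma_i^2\mathbb I)$ and evaluate $P_{h_i}$ at each.
   - For each $(u,j)\in\mathcal L$, estimate $\pi_i(u,j)$ from these points, using importance weights and a median of means.
   - Delete each pair whose estimate exceeds $(j-\frac12)\tau$.
3. Return $(q,u)$, where $(u,q)$ is a pair in $\mathcal L$ with the least $q$. If $\mathcal L$ is empty, return $(M+1,0)$.

**Convergence Proof for Algorithm 1.** Say that $(u,j)$ is *certified to level $i$* if $\|P_{h_0}(0)-u\|\le js_0$ and $\pi_{i'}(u,j)\le j\tau$ for all $1\le i'\le i$.

**Lemma 7.** *If $(u,j)$ and $(u',j')$ are certified to level $i$ on the same dataset, then $\|u-u'\|\le2Ms_i$.*

*Proof.* For $i=0$ this is the triangle inequality. For $i\ge1$, induction gives $\|u-u'\|\le2Ms_{i-1}=\sigma_i\sqrt k$. The density of $\mathcal N(u',\sigma_i^2\mathbb I)$ with respect to $\mathcal N(u,\sigma_i^2\mathbb I)$ therefore has second moment $e^{\|u-u'\|^2/\sigma_i^2}\le e^k$. For $v\sim\mathcal N(u',\sigma_i^2\mathbb I)$, the Cauchy-Schwarz inequality gives
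$$\mathbb P\big[\|P_{h_i}(v)-u\|>Ms_i\big]\le\sqrt{e^kM\tau}=\tfrac12 .$$
Also $\mathbb P[\|P_{h_i}(v)-u'\|>Ms_i]\le M\tau\le\frac14$. Hence some point $P_{h_i}(v)$ is within $Ms_i$ of both $u$ and $u'$. ∎

**Lemma 8.** *On an admissible instance, let $u^*\in\mathcal U$ be nearest to $w^*$. Then $(u^*,1)$ is certified to level $J$.*

*Proof.* Lemmas 1 and 6(b) give $\|P_{h_0}(0)-u^*\|\le3h_0/n\le s_0$. Let $1\le i\le J$ and $v\sim\mathcal N(u^*,\sigma_i^2\mathbb I)$. By (3), except with probability $e^{-2d}\le\tau$,
$$\|v-w^*\|\le4\sigma_i\sqrt d+h_J/n\le81\alpha h_i .$$
We have $\Psi(81\alpha h_i)\le648\alpha h_i+\frac8p(81\alpha h_i)^p$. The first term is less than $h_i/4$. So is the second for large $K$, because $h_i\ge K\alpha^{\kappa-2}$ and $p/(1-p)=\kappa-2$. Lemma 6(b) now gives $\|P_{h_i}(v)-u^*\|\le3h_i/n\le s_i$. ∎

*Proof of Theorem 2.* We show that Algorithm 1 is an $s$-certifier with $s=3Ms_J$. Call a run sound if all its estimates have error at most $\tau/2$.

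If the estimates before round $i$ have this accuracy, then all remaining pairs are certified to level $i-1$. By Lemma 7 their centers are within $\sigma_i\sqrt k$ of $u_0$, so the importance weights have second moment at most $e^k$. The median-of-means bound and a union bound then show that
$$T=O\big(e^k\tau^{-2}\log(|\mathcal U|M(J+1)/\delta)\big)$$
makes the run sound with probability $1-\delta/16$. Since $d\le n^2\le e^k$, the total number of queries is $e^{O(k)}$.

Let $q^*$ be the least $j$ among pairs certified to level $J$, or $M+1$ if there are none. In a sound run, every surviving pair is certified. Conversely, if $(u,j)$ is certified and $j<M$, then $(u,j+1)$ survives. Hence $q^*\le q\le q^*+1$.

By Lemma 6(a), if $(u,j)$ is certified on $S$ and $j<M$, then $(u,j+1)$ is certified on every neighbor $S'$. Thus $q^*$ changes by at most $1$ between neighbors, and $|q-q'|\le2$. If $q,q'<M$, then $(u,q+1)$ and $(u',q')$ are both certified on $S'$, and Lemma 7 gives $\|u-u'\|\le s$.

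On an admissible instance, Lemmas 7 and 8 give $q\le2$ and $\|u-w^*\|\le2Ms_J+h_J/n\le s$. By Lemma 3, the excess risk is $O(Mh_J\Delta^2)=O(M\alpha^{\kappa-2}\Delta^2)$. Since $\alpha=O(\Delta\sqrt{\lambda/k})$, this is $O(M\mathcal R(k))$. ∎

## 4 Query Threshold for Per-Sample Gradients

An algorithm with per-sample access can delete data points and observe the effect, and it sees at once how the two datasets of Section 3 differ. To defeat it, we use random data and hide the instability behind a secret set of points. We show that detecting the instability amounts to guessing a constant fraction of that set.

**Theorem 3.** *Let $\Lambda=\log\frac{n\epsilon}{d\lambda}$ and $k=\log(Q/\delta)$. If $\Lambda\ge6$ and $k\le c\min\{d,\Lambda\lambda/\epsilon\}$, then*
$$\mathfrak M_{\rm ps}(Q)\ge\Big(\frac{c\sqrt{\lambda\Lambda}}{k}\,\Delta\Big)^\kappa .$$

Suppose that $n\epsilon/(d\lambda)=n^{\Omega(1)}$. When $Q$ and $1/\delta$ are polynomial in $n$, the bound is $\Omega(\Delta^\kappa)$, including the factor $\lambda^{\kappa/2}$. It remains $\tilde\Omega((\gamma L_0\sqrt d/n)^\kappa)$ up to $Q=\min\{e^{\Omega(d)},n^{\Omega(\lambda/\epsilon)}\}$. The proof works for any oracle whose answer depends only on the loss in an arbitrarily small neighborhood of the query.

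*Proof of Theorem 3.* Set
$$r=\Big\lceil\frac{8k}\Lambda\Big\rceil,\quad g=\Big\lfloor\frac\lambda{4\epsilon r}\Big\rfloor,\quad N=\Big\lceil\frac{n\epsilon}\lambda\Big\rceil,\quad b=\frac g{4n},\quad\vartheta=3\sqrt{\frac\Lambda d},\quad\alpha=\frac b{8\vartheta}.$$
Since $\Lambda\le\log n\le k$, we have $r\le9k/\Lambda$. For small enough $c$, the assumption on $k$ gives
$$g\ge1,\qquad 5b\sqrt r\le\alpha,\qquad 64r/d\le0.01 .$$
We also have $de^\Lambda\le N\le2de^\Lambda$ and $Ng\le n/2$. It follows that $bd\le bN\le\frac18$, so $\alpha^2\le b/32$ and $\alpha\le\frac1{16}$. Finally, $g\ge\lambda\Lambda/(72\epsilon k)$, so $\alpha\ge\sqrt{\lambda\Lambda}\,\Delta/(6912k)$. It therefore suffices to rule out a private $Q$-query algorithm $\mathcal A$ that guarantees excess risk $\frac12\alpha^\kappa$.

**The datasets.** Draw independent uniform unit vectors $\xi_1,\dots,\xi_N$, and independently a uniform set $I\subseteq[N]$ of size $r$. Let $S$ contain $g$ copies of each $\xi_j/4$, padded with zeros. Form $S'$ by replacing the copies with $j\in I$ by zeros. The datasets differ in $gr\le\lambda/(4\epsilon)$ points. Their means are
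$$m=b\sum_{j\in[N]}\xi_j,\qquad m'=m-b\sum_{j\in I}\xi_j .$$
Both $(f_m,S)$ and $(f_{m'},S')$ are admissible by Lemma 4.

Let $\mathcal G$ be the event that the following three statements hold.

1. For every $v$ with $\|v\|\le1$, fewer than $d$ indices $j\in[N]$ have $\langle v,\xi_j\rangle\ge\vartheta$.
2. $\|m-m'\|\le\alpha$.
3. Fewer than $r/4$ indices $j\in I$ have $\big|\sum_{i\in I\setminus\{j\}}\langle\xi_i,\xi_j\rangle\big|>\frac14$.

If statement 1 fails, then some $d$ of the vectors have a sum of norm at least $d\vartheta=3\sqrt{d\Lambda}$. By (3), this has probability at most
$$\binom Nd2^{d/2}e^{-9d\Lambda/4}\le\big(2\sqrt2\,e^{1-5\Lambda/4}\big)^d\le0.01 .$$
Statement 2 fails with probability at most $\frac1{25}$, since $\mathbb E\|m-m'\|^2=b^2r$. Each sum in statement 3 has second moment at most $r/d$, so two applications of Markov's inequality bound its failure probability by $64r/d$. Hence $\mathbb P[\mathcal G]\ge0.9$.

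**The combined loss.** Let $H=g_{\mathcal B(0,1/2)}$ and $\psi_m(z)=\frac12(\alpha-\|z-m\|)_+^2$, so that $g_{Y_m}=H-\psi_m$. Let $\Gamma(z)$ be the $\lceil r/2\rceil$-th largest of the numbers $\langle z-m',\xi_j\rangle$, $j\in I$. The function $\Gamma$ is $1$-Lipschitz. Define
$$\chi(z)=\min\Big\{1,\ \frac8b\Big(\Gamma(z)-\frac b4\Big)_+\Big\},\qquad\tilde\psi=\chi\psi_m+(1-\chi)\psi_{m'} .$$
The functions $\psi_m,\psi_{m'}$ are $\alpha$-Lipschitz with values in $[0,\alpha^2/2]$. So $\tilde\psi$ has Lipschitz constant at most $\alpha+4\alpha^2/b\le\frac14$, and the loss $\tilde f$ built from $H-\tilde\psi$ is $1$-Lipschitz. On $\mathcal G$, statement 2 shows that, for every $x$,

- $\tilde f=f_m$ near $z$ if $\|z-m\|>2\alpha$ or $\Gamma(z)\ge b/2$;
- $\tilde f=f_{m'}$ near $z$ if $z$ is outside $E_0:=\{z:\|z-m'\|\le2\alpha,\ \Gamma(z)\ge b/4\}$.

Let $E=E_0$ on $\mathcal G$, and $E=\emptyset$ otherwise.

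**The run on $S'$.** Consider $\mathcal A(f_{m'},S')$. Condition on $I$, the vectors $\xi_j$ with $j\notin I$, and the coins. This fixes the queries and the output, while the vectors $\xi_j$ with $j\in I$ remain independent and uniform.

Let $z$ be a query or the output, with $\|z-m'\|\le2\alpha$. By (2), each $j\in I$ has $\langle z-m',\xi_j\rangle\ge b/4$ with probability at most $e^{-d\vartheta^2/2}\le e^{-\Lambda}$. So
$$\mathbb P[z\in E_0]\le2^re^{-\Lambda r/2}\le e^{-k}.$$
If $\mathcal G$ holds and none of these points is in $E_0$, then the run on $(\tilde f,S')$ with the same coins is identical, and its output is outside $E$. Hence
$$\mathbb P[\mathcal A(\tilde f,S')\in E]\le(Q+1)e^{-k}\le2\delta .$$

**The run on $S$.** Consider $\mathcal A(f_m,S)$. Condition on the coins and on vectors $\xi_1,\dots,\xi_N$ that satisfy statement 1. This fixes the queries and the output, while $I$ remains uniform.

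Let $z$ be a query or the output, with $\|z-m\|\le2\alpha$. By statement 1 with $v=(m-z)/(2\alpha)$, the set $D_z=\{j:\langle z-m,\xi_j\rangle<-b/4\}$ has fewer than $d$ elements. Since $\Lambda\ge6$,
$$\mathbb P\big[|I\cap D_z|\ge r/4\big]\le2^r(d/N)^{r/4}\le e^{-\Lambda r/8}\le e^{-k}.$$
Suppose that $\mathcal G$ holds and $|I\cap D_z|<r/4$. By statement 3, more than $r/2$ indices $j\in I$ satisfy
$$\langle z-m',\xi_j\rangle=\langle z-m,\xi_j\rangle+b+b\sum_{i\in I\setminus\{j\}}\langle\xi_i,\xi_j\rangle\ge\frac b2 ,$$
and so $\Gamma(z)\ge b/2$.

Thus, except with probability $0.1+2\delta$, the event $\mathcal G$ holds and every such $z$ has $\Gamma(z)\ge b/2$. In that case the run on $(\tilde f,S)$ with the same coins is identical. By Lemma 4 with $\beta=\alpha$, the output is within $\alpha$ of $m$ with probability at least $3/4$. When both events occur, the output lies in $E$. Hence
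$$\mathbb P[\mathcal A(\tilde f,S)\in E]\ge\tfrac34-0.1-2\delta\ge\tfrac12 .$$
This contradicts Lemma 2. ∎

### 4.1 Upper Bound

The range of $Q$ in Theorem 3 cannot be extended beyond $n^{O(\lambda/\epsilon)}$, because with that many queries an algorithm can try every small deletion.

**Theorem 4.** *There is $Q=n^{O(\lambda/\epsilon)}$ such that*
$$\mathfrak M_{\rm ps}(Q)=O\Big(\frac\lambda\epsilon\mathcal R(d)\Big)=O\Big(\frac d\epsilon\Big(\frac{\gamma L_0\lambda}{n\epsilon}\Big)^\kappa\Big).$$

This is a direct application of the stable-subset method of [KL23, GKK+23]. We give the details in Appendix C.

## A Missing Proofs from Section 2

*Proof of Lemma 1.* We use [BNPS17, Theorem 5(i)]: if a convex function satisfies the $(1,\kappa)$-KL inequality on a sublevel set, then on that set the distance to the minimizers is at most $\frac\kappa{\kappa-1}(F(w)-\min F)^{(\kappa-1)/\kappa}$.

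On the set in Definition 1, we therefore have $t\le t_0:=2\cdot4^{1-\kappa}\le\frac12$. In particular $\|w^*\|\le\frac12$. For any $w$ with $t\le t_0$, inside that set or not,
$$F(w)-F(w^*)\ge(t/2)^{\kappa/(\kappa-1)}\ge t\phi(t).$$
At $t=t_0$ the middle term equals $t_0/8$. By convexity, $F(w)-F(w^*)\ge t/8$ for all $t\ge t_0$. ∎

*Proof of Lemma 3.* Run the certifier and test whether $q+\mathrm{Lap}(8/\epsilon)\le M/2$. If the test fails, output $0$. Otherwise release $\bar u=u+\mathcal N(0,\sigma^2\mathbb I)$, where $\sigma=O(s\sqrt\lambda/\epsilon)$ makes the Gaussian mechanism $(\epsilon/4,\delta/8)$-DP at sensitivity $s$.

Fix sound runs on two neighbors. If $q,q'<M$, then composition shows that this stage is $(\epsilon/2,\delta/8)$-indistinguishable. Otherwise $q,q'\ge M-2$, and each test passes with probability at most $\frac12e^{-\epsilon(M/2-2)/8}\le\delta/8$, which gives the same conclusion. Unsound runs add at most $(1+e^{\epsilon/2})\delta/16$ to the additive term. The stage is therefore $(\epsilon/2,\delta/2)$-DP.

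Next run $n^2$ steps of noisy projected gradient descent on $\mathcal B(\bar u,R)$, where $R=s+4\sigma\sqrt d=O(sn\Delta)$. Use noise of variance $O(\lambda/\epsilon^2)$ per coordinate. By the standard analysis (see [BST14]), this is $(\epsilon/2,\delta/2)$-DP if the gradients have sensitivity $2/n$. For convex $F$, the averaged iterate has expected suboptimality $O(R\Delta)$ over the ball.

In the per-sample model, the average of the $n$ oracle answers has the required sensitivity. In the full-batch model, query a uniformly random point within distance $R/n$ of the iterate. Almost surely, all the convex losses in a given pair of neighbors are differentiable there, so the sensitivity is again $2/n$. The perturbation adds at most $2R/n=O(R\Delta)$ to the error.

On an admissible instance, the run is sound and the test passes with probability at least $1-\delta$. The ball then contains $w^*$ with probability at least $\frac{15}{16}$. Markov's inequality completes the proof. ∎

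## B Missing Proofs from Section 3

*Proof of Lemma 6.* Let $\nu=h/(16n^2)$.

(a) We follow [BFGT20]. Let $w_j,w_j'$ be the iterates for the neighboring empirical losses $F,F'$, and let $e_j=\|w_j-w_j'\|$. Adding the two subgradient inequalities, and using that $F-F'$ is $\frac2n$-Lipschitz, gives
$$\langle\nabla F(w_j)-\nabla F'(w_j'),\,w_j-w_j'\rangle\ge-2e_j/n .$$
Hence $e_{j+1}^2\le e_j^2+4\nu e_j/n+4\nu^2$. Summing, $\bar e=\max_je_j$ satisfies $\bar e^2\le4h\bar e/n+h^2/(4n^2)$. It follows that $\bar e\le5h/n$.

(b) Let $t_j=\|w_j-w^*\|$ and $\rho=h/n$. Since $\rho\ge n^{1-\kappa}$, we have $\phi(\rho)\ge\frac1{8n}$ and so $\nu\le\rho\phi(\rho)$. If $t_j\ge\rho$, Lemma 1 gives
$$t_{j+1}^2\le t_j^2-2\nu t_j\phi(t_j)+\nu^2\le t_j^2-\nu t_j\phi(t_j)\le\big(t_j-\nu\phi(t_j)/2\big)^2 .$$
As $\phi$ is nondecreasing, this implies $\Psi(t_{j+1})\le\Psi(t_j)-\nu/2$. That cannot happen in all $16n^2$ steps, because $\Psi(t_0)<h/2$. So $t_j<\rho$ for some $j$.

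A step from distance less than $\rho$ increases the distance by at most $\nu\le\rho$. A step from distance at least $\rho$ does not increase it. All later iterates therefore stay within $2\rho$ of $w^*$. ∎

## C Missing Proofs from Section 4

*Proof of Theorem 4.* Let $\eta=2M/n$ and $s=4(24\eta)^{\kappa-1}$. Call $U\subseteq[n]$ *large* if $|U|\ge n-2M$. For each large $U$, let $\theta(U)$ be the averaged iterate of $\lceil n^{2\kappa}\rceil$ steps of projected subgradient descent on $F_U=\frac1n\sum_{i\in U}f(\cdot;x_i)$ over $\mathcal B(0,1)$. This point depends only on the data indexed by $U$. For convex losses it is $n^{-\kappa}$-optimal. Computing all these points takes $n^{O(M)}$ queries.

Call a large set $V$ *stable* if the points $\theta(U)$, over all large $U\subseteq V$, are within $s/2$ of one another. Every set of size $n-2M$ is stable. Choose a stable $V$ of maximum size and return $q=n-|V|$ and $u=\theta(V)$. We check that this deterministic procedure is an $s$-certifier for every Lipschitz loss.

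Let $S,S'$ differ at index $i$. If $q<2M$, then $V\setminus\{i\}$ is stable for $S'$, so $q'\le q+1$. The same bound is trivial if $q=2M$. By symmetry, $|q-q'|\le1$. If $q,q'<M$, then $U=(V\cap V')\setminus\{i\}$ is large, and $\theta(U)$ is the same for both datasets. Hence $\|u-u'\|\le s$.

On an admissible instance, let $U$ be large and put $t=\|\theta(U)-w^*\|\le\frac32$. The function $F-F_U$ is $\eta$-Lipschitz, so Lemma 1 gives
$$\tfrac1{12}\,t^{\kappa/(\kappa-1)}\le F(\theta(U))-F(w^*)\le\eta t+n^{-\kappa}.$$
Since $\eta\ge1/n$, this forces $t\le(24\eta)^{\kappa-1}=s/4$. Thus $[n]$ is stable, $q=0$ and $\|u-w^*\|\le s$.

By Lemma 3, the excess risk is $O(sn\Delta^2)=O(M\eta^{\kappa-2}\Delta^2)=O(M\mathcal R(d))$. ∎
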